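# Duplicating Individuals Reveals the Causal Content of Recursive Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the observational distributions of a lifted probabilistic logic program say about interventions. Call the ground atoms that share the same arguments a block. We prove that two programs induce the same distributions on all databases obtained from a given one by duplicating individuals if and only if they agree there on every intervention on whole blocks. The theorem needs no faithfulness, triangle freeness or genericity. It covers all acyclic, negation-free, equality-free programs with noisy clauses and leaks. It also covers a broad class of programs with negation or with cyclic ground graphs. Under an additional condition, checked on the learned program alone, all interventions are determined, and for negation-free programs so are all counterfactuals.

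**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Identifiability, Recursion, Counterfactuals

## 1. Introduction

Consider two programs that disagree about the direction of causation:

$$
\mathbf P:=\begin{cases} r(X):\tfrac12\\ s(Y):\tfrac13\\ s(Y):\tfrac12\leftarrow r(X),e(X,Y)\end{cases}
\qquad
\mathbf P':=\begin{cases} s(Y):\tfrac12\\ r(X):\tfrac13\\ r(X):\tfrac12\leftarrow s(Y),e(X,Y)\end{cases}
$$

Let the database consist of two individuals $a,b$ of different sorts and the fact $e(a,b)$. Then both programs induce the same distribution. Now add a copy $b'$ of $b$. The atoms $s(b)$ and $s(b')$ are dependent under $\mathbf P$ and independent under $\mathbf P'$, so the direction has become observable. Had $r$ and $s$ been attributes of one individual, duplication would not have helped. We show that, for a large class of programs, ambiguities of this last kind are the only ones that survive duplication.

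Rückschloß and Weitkämper [1] asked when a program learned from observations may be used to predict interventions. They exhibited infinitely many causal explanations of one distribution and gave sufficient conditions for acyclic, triangle free and faithful programs. Duplication appears in their proofs as a way to produce colliders, and we take this device from them. Wurm, Rückschloß and Weitkämper [2] later replaced triangle freeness by orientation rules and symmetries, in the spirit of relational causal discovery [3]. They retain acyclicity and faithfulness.

For counterfactuals, it is known that positive acyclic programs can be reconstructed once the causal graph is given [4]. That article poses the problem of describing the classes of programs with the same distribution. Ejaz and Bareinboim [5] prove impossibility results for unrestricted relational mechanisms and obtain identification from a given graph. Noisy-or models have been studied using experiments [6] or a given graph [7]. The idea that several environments with common mechanisms carry causal information is due to earlier work such as [8, 9].

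We use neither a given graph nor conditional independence. Instead, we study the probability of a world as an analytic function of the numbers of copies. This works for all parameter values and in the presence of feedback.

Section 2 fixes the semantics and introduces blow-ups, rates and blocks. Section 3 characterizes observational equivalence in Theorem 1 and derives a verification procedure from Theorem 2.

## 2. Preliminaries

We use the language of [1], without constants, and allow cycles in the ground graph.

### 2.1. Lifted Programs

A **program** consists of a stratified Datalog program defining internal predicates, integrity constraints, and finitely many **random clauses**

$$R:\pi\leftarrow R_1,\dots,R_k,L_1,\dots,L_l .$$

The random atom $R$ is the **effect**, the random literals $R_i$ are the **causes**, and the logical atoms $L_i$ form the **condition**.

Fix a finite external database $\mathcal E$. An **instance** is a random clause together with an interpretation of all its variables that satisfies the condition. The **ground graph** has an edge from the atom of each cause of an instance to its effect. From now on, "atom" means a ground random atom unless the context concerns clauses or logical atoms. A **world** is a set of atoms, namely those that are true.

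**Definition 1 (Kinds of Variables and Causes).** A variable of a clause is **extra** if it does not occur in the effect. A clause without extra variables is **determinate**. A cause is **local** if it has exactly the variables of the effect. It is **recursive** if one of the edges it induces on $\mathcal E$ lies on a directed cycle, loops included. The variables of the effect and of the recursive causes are the **main variables**.

**Definition 2 (Admissible Program).** A program is **admissible** for $\mathcal E$ if the following hold.

- i) No variable occurs twice in a random atom or in the head of an internal clause.
- ii) All probabilities lie in $(0,1)$, and every random predicate has a **leak**, i.e. a clause with empty body.
- iii) Every recursive cause is positive, has the arity of the effect, and is not local.
- iv) Any two main variables of a clause occur together in the effect or in a positive cause, or take different values in every instance on $\mathcal E$.

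Conditions iii) and iv) hold automatically for acyclic programs. By i) and iii), every recursive cause contains an extra variable.

Each instance is selected independently with its probability. By iii), the selected ground program is stratified, so it has a unique stable model [10]. This random world defines the distribution of the program. For acyclic programs this is the semantics of [1]. An intervention deletes the instances for the affected atoms and adds the desired facts. Counterfactuals compare interventions under one common selection of instances [11].

**Example 1.** Add leaks for all four random predicates to the clauses

$$
\begin{aligned}
smokes(X):\alpha&\leftarrow stress(X)\\
smokes(X):\beta&\leftarrow smokes(Y),\ influences(Y,X),\ friend(X,Y)\\
asthma(X):\gamma&\leftarrow smokes(X),
\end{aligned}
$$

where $friend$ is external. This program is admissible whenever nobody is their own friend. Its ground graph may contain cycles and triangles. The nonlinear recursion $path(X,Y):\pi\leftarrow path(X,Z),path(Z,Y)$, with a leak, is admissible for every database.

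### 2.2. Blow-Ups and Rates

**Definition 3 (Blow-Up).** Let $n=(n_a)$ assign a positive integer to each individual $a$ of a database $\mathcal F$. The **blow-up** $\mathcal F[n]$ has $n_a$ copies of $a$, and an external fact holds in it exactly when its projection holds in $\mathcal F$. The **pullback** $M[n]$ of a world $M$ consists of all lifts of its atoms.

Internal atoms also hold exactly when their projections do, because derivations can be projected and, by Definition 2 i), lifted; compare [1, Lemma 4]. Hence the instances on a blow-up are precisely the lifts of instances. A cycle projects to a closed walk, so only recursive causes induce edges on cycles. All worlds below live on blow-ups of $\mathcal E$.

**Definition 4 (Rate).** The **weight** of an instance with probability $\pi$ is $w=-\log(1-\pi)$. The **rate** of an atom $A$ in a world $M$ is the polynomial

$$\lambda_A(M;n):=\sum_{\iota} w(\iota)\prod_{Y\text{ extra}} n_{\iota(Y)},$$

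where $\iota$ ranges over the instances with effect $A$ whose causes are true in $M$. We write $\lambda^0_A(M)$ for its constant term, $\lambda_A^+(M;n)$ for the remaining part, and $\lambda_A(M)$ for its value at $n=(1,\dots,1)$.

Thus $\lambda^0$ comes from the determinate clauses and $\lambda^+$ from all others. As with homomorphism numbers [12], counting lifts gives

$$\lambda_{\tilde A}(M[n])=\lambda_A(M;n)\quad\text{for every lift }\tilde A\text{ of }A. \tag{1}$$

An instance is **active** in $M$ if its effect and its causes are true in $M$. The **active graph** on $M$ consists of the edges given by the positive causes of active instances. For $X\subseteq M$, let $Z(X\mid M)$ be the probability of $M$ under the intervention that fixes all atoms outside $X$ as in $M$. Let $\varepsilon$ be the smallest leak probability.

**Lemma 1.** *Let $M$ be a world and $X\subseteq M$.*

- *i) If the atoms outside a set $W$ are fixed as in $M$, then $M$ has probability*
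 $$Z(M\cap W\mid M)\prod_{A\in W\setminus M}e^{-\lambda_A(M)}.$$
- *ii) $Z(X\mid M)$ is the probability that the selected active instances derive all of $X$, where causes outside $X$ and non-recursive causes are taken as given. It is at least $\varepsilon^{|X|}$. It equals $\prod_Y Z(X\cap Y\mid M)$, where $Y$ ranges over the strongly connected components of the active graph.*
- *iii) $Z(X\mid M)$ is determined by the numbers $\lambda_A(N)$ with $A\in X$ and $M\setminus X\subseteq N\subseteq M$.*

Part iii) is an analogue of the triangular equations for the final size of an epidemic [13].

### 2.3. Blocks

**Definition 5 (Block & Kernel).** For a multiset $\mu$ of individuals, the **block** $\mathcal B_\mu$ consists of all atoms whose arguments form $\mu$. We set

$$z_\mu(M;n):=\prod_{A\in\mathcal B_\mu\cap M}\bigl(1-e^{-\lambda_A(M;n)}\bigr),\qquad K_\mu(M;n):=z_\mu(M;n)\prod_{A\in\mathcal B_\mu\setminus M}e^{-\lambda_A(M;n)},$$

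and call $K_\mu$ the **kernel** of the block. A **block intervention** assigns arbitrary truth values to the atoms in a union of blocks.

Kernels resemble the factors of Tian and Pearl [14]. With recursion, however, the distribution is in general not their product. An atom $A\in\mathcal B_\mu$ has $n^A:=n^\mu:=\prod_a n_a^{\mu(a)}$ lifts. We write $|A|$ for its arity.

## 3. Identifying the Causal Content of Lifted Programs

All proofs are collected in the appendix. We study the following situation.

**Problem 1.** A learned program $\mathbf P$ and an unknown true program $\mathbf P'$ have the same external and random predicates, and both are admissible for $\mathcal E$. Their internal parts may differ. Suppose they induce the same distribution on every blow-up of $\mathcal E$. Which causal predictions of $\mathbf P$ are correct?

The corresponding Assumption 3 of [1] asks for equal and faithful distributions on every database. We need one restriction on negation, and only for the learned program.

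**Assumption 1.** Every clause of $\mathbf P$ that has both a local cause and an extra variable has only positive causes.

Quantities belonging to $\mathbf P'$ carry a prime, and we put $\delta_A:=\lambda_A-\lambda'_A$, with parts $\delta_A^0$ and $\delta_A^+$.

**Definition 6.** The programs **match in arity $j$** if $z_\mu(M;n)/z'_\mu(M;n)$ is independent of the non-negative real vector $n$, for every world $M$ and every $\mu$ of size $j$.

Let $Z_{\le j}(M):=Z(\{A\in M:|A|\le j\}\mid M)$. The first step isolates a single block from this global quantity. The idea is that making many copies of an individual acts like an intervention on all atoms that do not mention it.

**Lemma 2.** *Suppose that for every world $M$ the function $\log\bigl(Z_{\le j}(M[n])/Z'_{\le j}(M[n])\bigr)$ is a polynomial in $n$. Then the programs match in arity $j$.*

The second step shows that feedback contributes equally to both programs.

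**Lemma 3.** *Suppose that the programs match in arity $j$ and that $\delta^+_A=0$ in all worlds for all atoms of arity $j$. Then every set $X\subseteq M$ of atoms of arity $j$ satisfies*

$$\frac{Z(X\mid M)}{Z'(X\mid M)}=\prod_{A\in X}\frac{1-e^{-\lambda_A(M)}}{1-e^{-\lambda'_A(M)}}.$$

These two lemmas drive a downward induction on the arity.

**Lemma 4.** *In the situation of Problem 1 and under Assumption 1, the programs match in every arity, and $\delta_A^+=0$ for all atoms and worlds.*

We obtain our main result.

**Theorem 1.** *Let $\mathbf P$ and $\mathbf P'$ be admissible for $\mathcal E$, and let $\mathbf P$ satisfy Assumption 1. The following are equivalent.*

- *i) The programs induce the same distribution on every blow-up of $\mathcal E$.*
- *ii) In every world on a blow-up of $\mathcal E$, we have $\lambda^+_A=\lambda'^+_A$ for all atoms $A$ and $K_\mu=K'_\mu$ for all blocks.*
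- *iii) The programs induce the same distribution under every block intervention on every blow-up of $\mathcal E$.*

So there may be infinitely many causal explanations of the observations, but they all make the same predictions at the level of blocks. Theorem 1 fails without Assumption 1, even for acyclic programs.

**Example 2.** Let $\mathbf P$ consist of the leaks $r(X):\frac12$, $s(X):\frac12$, $u(X,Y):\frac13$ and the clauses

$$
\begin{aligned}
r(X):\tfrac34&\leftarrow e(X,Y)\\
u(X,Y):\tfrac12&\leftarrow r(X),e(X,Y)\\
s(X):\tfrac34&\leftarrow\neg r(X),e(X,Y)\\
s(X):\tfrac78&\leftarrow r(X),u(X,Y),e(X,Y)\\
s(X):\tfrac12&\leftarrow r(X),\neg u(X,Y),e(X,Y).
\end{aligned}
$$

Let $a$ have $d$ successors $b$. Fix values for the $d$ atoms $u(a,b)$, with $h$ of them true. Jointly with these values, the events $r(a)\wedge\neg s(a)$ and $\neg r(a)\wedge s(a)$ both have probability

$$\tfrac12\bigl(1-\tfrac12 4^{-d}\bigr)\,12^{-h}\,6^{-(d-h)}.$$

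Exchanging $r$ and $s$ therefore gives a program $\mathbf P'$ with the same distribution on every database. Now set $r(a)$ to true and $s(a)$ to false. For a successor $b$, the atom $u(a,b)$ then has probability $\frac23$ under $\mathbf P$ and $\frac13$ under $\mathbf P'$.

Nor can blocks be replaced by single atoms in Theorem 1. To see this, replace $Y$ by $X$ and drop $e$ in the programs of the introduction. Often, however, the interior of the blocks is determined as well.

**Definition 7 (Open & Closed Predicates).** A random predicate is **closed** if all its clauses in $\mathbf P$ are determinate. It is **open** if each of its atoms on $\mathcal E$ is the effect of an instance of a non-determinate clause of $\mathbf P$ in which every cause contains an extra variable and no cause is the negation of another.

**Theorem 2.** *In the situation of Problem 1 and under Assumption 1, suppose that every local cause in $\mathbf P$ links an open and a closed predicate, in either direction. Then all rates of $\mathbf P$ and $\mathbf P'$ coincide, and the programs agree on every intervention on every blow-up of $\mathcal E$. If neither program has negative causes, they also agree there on every counterfactual query.*

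In particular, Theorem 2 applies to every admissible program without local causes.

**Example 3.** In Example 1, suppose also that everybody has a friend. Then $smokes$ is open, while $stress$ and $asthma$ are closed. Hence, for all parameter values, every admissible program with the same distributions predicts the same effects of all interventions. Every negation-free one also predicts the same counterfactuals. The same holds for the $path$ program.

**Procedure 1.** In the situation of Problem 1, first check Assumption 1 for $\mathbf P$. If it holds, all block interventions are predicted correctly. Next check the condition of Theorem 2. If it holds, all interventions are predicted correctly. If both programs are moreover negation-free, so are all counterfactuals.

**Remark 1.** For two fixed lists of clauses, equality of the distributions on a blow-up is a system of polynomial equations in the clause probabilities. By Hilbert's basis theorem, finitely many blow-ups imply statement i) of Theorem 1, uniformly in these probabilities. This argument gives no bound on their size.

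## 4. Conclusion

We showed that, for admissible programs under Assumption 1, observational equivalence across blow-ups is the same as equivalence under block interventions. A check on the learned program extends this to all interventions and, without negation, to counterfactuals. Faithfulness, triangle freeness and acyclicity are not needed.

In exchange, we assume leaks, probabilities below one, and agreement on several databases. Our results therefore complement criteria such as [2], which use faithfulness on a single database. As there, all random predicates are observed. Explicit bounds on the required blow-ups remain open, as does recursion that changes the arity or violates Definition 2 iv).

## Proof Appendix

**Proof of Lemma 1.** After the intervention in i), $M$ is the stable model exactly when two events occur:

- No selected instance with effect in $W\setminus M$ has its causes true in $M$.
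- The selected active instances with effects in $M\cap W$ derive this set, given their negative causes and the atoms of $M\setminus W$.

The events concern disjoint sets of instances. Replacing $W$ by $M\cap W$ shows that the second has probability $Z(M\cap W\mid M)$. This proves i).

By induction along a topological order of the components, $X$ is derived exactly when every $X\cap Y$ is derived with all causes outside $X\cap Y$ given. These events are independent, and they do not change if all non-recursive causes are given. They all occur if the leaks of $X$ are selected. This proves ii).

For iii), write $M_H:=(M\setminus X)\cup H$. By i),

$$\sum_{H\subseteq X}Z(H\mid M_H)\prod_{A\in X\setminus H}e^{-\lambda_A(M_H)}=1,$$

and the claim follows by induction on $|X|$. ∎

The proof of Lemma 2 needs two analytic lemmas. We use two classical results.

- **Hardy's theorem** [15]. A function built from real constants and a variable by field operations, exponentials, and logarithms of eventually positive functions is eventually positive, eventually negative or eventually zero.
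- **Hadamard's factorization theorem** [16, §8.2], in the following form. Two nonzero entire functions of finite order with the same zeros and multiplicities have quotient $e^f$ for a polynomial $f$.

An **exponential sum** is a finite real linear combination of functions $e^{f(m)}$ with real polynomials $f$. It is entire and of finite order.

**Lemma 5.** *Let $c,y$ and finitely many $d_i,u_i$ be exponential sums. Suppose that for large real $m$, $c$ is bounded below by a positive constant, the $d_i$ are bounded, and $0<u_i<y$. Then*

$$c(m)y(m)^m+\sum_i d_i(m)u_i(m)^m \tag{2}$$

*does not vanish at all positive integers.*

*Proof.* Otherwise, by Hardy's theorem, (2) vanishes for all large real $m$. It then vanishes as a holomorphic germ at a large real point.

Fix $\zeta\in\mathbb C$. Continue the germ along a path to a point near $\zeta$, then $\ell$ times around $\zeta$, and back along the same path, avoiding all zeros of the bases $y,u_i$. A term whose base vanishes to order $k$ at $\zeta$ is multiplied by $e^{2\pi\mathrm i k\ell m}$. For irrational $m$, the numbers $e^{2\pi\mathrm i km}$ are distinct for distinct $k$. Letting $\ell=0,1,2,\dots$, the Vandermonde determinant shows that the terms with a fixed $k$ sum to zero.

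Repeat this at finitely many points $\zeta$. We find that (2) still vanishes if we keep only those $u_i$ that have the same zeros and multiplicities as $y$. For these, $u_i/y=e^{f_i}$ with a polynomial $f_i$, which we may take real. It is eventually negative, hence eventually at most a negative constant. So $c=-\sum_i d_ie^{mf_i}$ tends to zero, a contradiction. ∎

**Lemma 6.** *Let $(f_i)$ and $(g_i)$ be finite families of polynomials in $n$ with non-negative coefficients and positive constant terms. Suppose that $\prod(1-e^{-f_i})/\prod(1-e^{-g_i})$ is constant on positive integer vectors. Then the non-constant members of the two families agree as multisets.*

*Proof.* Discard the constant members. Letting $n\to\infty$ shows that the two remaining products are equal. Cancel common members and suppose that some member is left.

Restrict to a ray $n=tn^*$, where $n^*$ is a positive integer vector at which distinct members take distinct values. The members remain non-constant, and the families remain disjoint. Taking logarithms gives

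$$\sum_i\sum_{k\ge1}\frac{e^{-kf_i(t)}}{k}=\sum_i\sum_{k\ge1}\frac{e^{-kg_i(t)}}{k}\qquad(t=1,2,\dots).$$

Let $\nu$ be the eventually smallest of the non-constant parts $f_i^+,g_i^+$, and let $p$ be a prime. Only finitely many of the polynomials $kf_i^+,kg_i^+$ are eventually at most $p\nu$. All other terms together are $o(e^{-p\nu})$. Comparing orders of growth one after another, we see that the coefficients of $e^{-p\nu}$ on the two sides agree.

If $kf_i^+=p\nu$ and $f_i^+\ne\nu$, then $k<p$, so $p$ is the numerator of the reduced fraction $f_i^+/\nu$. This happens for only finitely many $p$, and likewise for the $g_i$. Hence, for all large primes,

$$\sum_{f_i^+=\nu}e^{-pf_i(0)}=\sum_{g_i^+=\nu}e^{-pg_i(0)}.$$

Letting $p\to\infty$, the smallest constant term must occur on both sides. This gives a common member, a contradiction. ∎

**Proof of Lemma 2.** We first treat a **simple** world $M$, i.e. one in which no true atom has a repeated argument. Its pullbacks are simple. By Definition 2 iv), every instance that is active in a simple world is injective on its main variables.

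Identify each individual with its first copy. For a set $T$ of individuals, let $X_T(M)$ consist of the atoms of $M$ that have arity at most $j$ and mention every member of $T$. Put $Z_T(M):=Z(X_T(M)\mid M)$. We claim that

$$\varphi_T(n):=\log\frac{Z_T(M[n])}{Z'_T(M[n])}$$

is a polynomial for every $T$. For $T=\emptyset$ this is the hypothesis. Assume it for $T$ and let $b\notin T$. Fix all multiplicities except $m:=n_b$, and call the resulting world $M_m$.

*Step 1: the rules.* We have a partition

$$X_T(M_m)=C\sqcup Q_1\sqcup\dots\sqcup Q_m,$$

where the atoms of $C$ mention no copy of $b$ and those of $Q_i$ mention the $i$-th copy. By Lemma 1 ii), we may reduce each active instance with effect in this set to a rule that retains only its recursive causes in this set.

Consider such an instance in $M_1$, with probability $\pi$ and with $k$ variables sent to $b$.

- If its rule does not mention $b$, all $m^k$ lifts give the same rule on $C$. This *core rule* is present with probability $1-(1-\pi)^{m^k}$.
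- Otherwise exactly one main variable is sent to $b$. For each $i$, the lifts then give one *$i$-rule* on $C\cup Q_i$, present with probability $1-(1-\pi)^{m^{k-1}}$.

All these choices are independent. The probabilities lie in $(0,1)$ for every real $m>0$.

*Step 2: inclusion and exclusion.* For $H\subseteq C$, let $D_i(H)\subseteq Q_i$ be the set derived from $H$ by the present $i$-rules with effects in $Q_i$. Call $H\subsetneq C$ **stuck** if no present rule with effect in $C\setminus H$ has its body in $H\cup\bigcup_iD_i(H)$.

All atoms are derived exactly when $D_i(C)=Q_i$ for all $i$ and no $H$ is stuck. Indeed, a stuck set yields a model of the rules that misses part of $C$. Conversely, if the least model meets $C$ in $H$, then it meets $Q_i$ in $D_i(H)$, and $H$ is stuck unless $H=C$.

Being stuck is the conjunction of a condition on the core rules and, for each $i$, a condition on the $i$-rules. Hence

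$$Z_T(M_m)=\sum_{\mathcal H}(-1)^{|\mathcal H|}\,c_{\mathcal H}(m)\,y_{\mathcal H}(m)^m,$$

where $\mathcal H$ ranges over the families of proper subsets of $C$. Here $c_{\mathcal H}$ is the probability that the core rules satisfy their condition for every $H\in\mathcal H$. Further, $y_{\mathcal H}$ is the probability that the $1$-rules do so and that $D_1(C)=Q_1$. All these functions are exponential sums, and

$$y:=y_\emptyset=Z_{T\cup\{b\}}(M_m)>0.$$

Every selection of rules has positive probability. So each $y_{\mathcal H}$ is identically $0$, identically $y$, or strictly between them for all $m>0$. Moreover, $y_{\mathcal H}=y$ exactly when $\mathcal H\subseteq\mathcal N:=\{H:y_{\{H\}}=y\}$. The total coefficient of $y^m$ is therefore

$$\sum_{\mathcal H\subseteq\mathcal N}(-1)^{|\mathcal H|}c_{\mathcal H}.$$

This is the probability that the core rules violate their condition for every $H\in\mathcal N$. That happens whenever all leaks of $C$ are selected, so the coefficient is at least $\varepsilon^{|C|}$. Thus $Z_T(M_m)$ has the form (2). So does $Z'_T(M_m)$, with a leading base $y'$.

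*Step 3: comparing the leading bases.* By Lemma 1 ii), $\varphi_T=O(m)$. So $\varphi_T$ is affine in $m$, and

$$Z_T(M_m)=\gamma g^mZ'_T(M_m)$$

for constants $\gamma,g>0$. If $y\neq gy'$, then by symmetry we may assume that $y>gy'$ eventually. Moving all terms to one side contradicts Lemma 5. Hence $y=gy'$, and so $\varphi_{T\cup\{b\}}=\partial\varphi_T/\partial n_b$. This proves the claim.

Now let $|T|=j$. Then $X_T(M)=M\cap\mathcal B_T$. A recursive cause contains an extra variable, and active instances are injective on their main variables. So no active instance has both its effect and a recursive cause in $\mathcal B_T$. By (1), $Z_T(M[n])=z_T(M;n)$. The polynomial $\varphi_T$ is therefore bounded, hence constant. By Lemma 6, $z_T/z'_T$ is constant on all non-negative real vectors.

*Step 4: arbitrary worlds.* Let $M$ be any world and $\mu$ a multiset of size $j$. Take $s\ge j$ copies of every individual. Let $M^s$ be the pullback of $M$ with all atoms that have a repeated argument removed. Choose a set $T$ of $j$ copies that projects to $\mu$. Every $A\in\mathcal B_\mu$ has exactly $h:=\prod_a\mu(a)!$ lifts $\tilde A$ in $\mathcal B_T$.

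Evaluate the rates at the vector that assigns $n_a/s$ to every copy of $a$. An instance for $A$ with $k$ extra variables has $s^k$ lifts with effect $\tilde A$. All but $O(s^{k-1})$ of them are injective, and for $k=0$ the unique lift is injective. Under an injective lift, the causes have the same truth values in $M^s$ as their projections have in $M$. Hence the rate of $\tilde A$ tends to $\lambda_A(M;n)$ as $s\to\infty$, and its constant term is $\lambda_A^0(M)$.

Applying the simple case to $M^s$ and passing to the limit gives

$$\Bigl(\frac{z_\mu(M;n)}{z'_\mu(M;n)}\Bigr)^h=\Bigl(\frac{z_\mu(M;0)}{z'_\mu(M;0)}\Bigr)^h .$$

So the programs match in arity $j$. ∎

The remaining proofs share the following tools.

**Ranks.** Number the atoms on $\mathcal E$ injectively by positive integers $\operatorname{rk}(A)$, so that ranks increase along every edge of the ground graph of $\mathbf P$ that lies on no cycle. Lifts inherit the rank of their projection. Define $\operatorname{rk}'$ likewise for $\mathbf P'$. A local cause has smaller rank than its effect, in the ranking of its own program.

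**Test position.** A block $\mathcal B_T$ is in **test position** if $T$ is a set and we substitute $n_a=0$ for all $a\in T$. Then only instances whose extra variables avoid $T$ contribute to the rates in $\mathcal B_T$. A cause of such an instance lies in $\mathcal B_T$ exactly when it is local.

Thus these rates depend on the **state** $\tau=M\cap\mathcal B_T$ only through local causes. In particular, $K_T$ is a Bayesian network in $\tau$, so its values sum to one over all states, and the same holds for $K'_T$. We order $\mathcal B_T$ by $\operatorname{rk}'$, breaking ties arbitrarily. If the programs match in arity $|T|$, Lemma 6 gives

$$\text{the non-constant rates of the atoms in }\tau\text{ form the same multiset in }\mathbf P\text{ and }\mathbf P'. \tag{3}$$

**Lifting.** Every atom $A$ can be brought into test position. Give each individual $a$ a number $|A|$ of test copies with multiplicity $0$, and one further copy with multiplicity $n_a$. Pull back $M$, and lift $A$ to an atom $\tilde A$ on distinct test copies. The rate of $\tilde A$ is then $\lambda_A(M;n)$.

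**Lemma 7.** *Let $O$ be a finite linearly ordered set. For $B\in O$, let $f_B(\tau)$ depend only on the elements of $\tau\subseteq O$ that precede $B$. If $\sum_{B\in\tau}f_B(\tau)=0$ for all $\tau$, then all $f_B$ vanish.*

*Proof.* Let $\sigma$ be the part of $\tau$ that precedes $B$. Subtracting the sum for $\sigma$ from the sum for $\sigma\cup\{B\}$ leaves $f_B(\tau)$. ∎

**Proof of Lemma 3.** Cycles preserve the arity. Let $B\to A$ lie on a cycle of the active graph of $\mathbf P$ in arity $j$. Then $B$ enters the instances for $A$ only through recursive causes, which are positive and contain an extra variable. Removing $B$ from $M$ therefore strictly lowers $\lambda_A^+$ at $n=(1,\dots,1)$. It also lowers $\lambda'^+_A$, so $B\to A$ is an active edge of $\mathbf P'$. By symmetry, both active graphs have the same cycles in arity $j$.

We show that $\delta^0_A(M)=0$ for such an atom $A$. Lift $A$ to $\tilde A\in\mathcal B_T$ as above, but use two further copies of each individual, a left one and a right one. Pull back $M$, and then make false all lifts of $B$ that mention a right copy.

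Compare two assignments of multiplicities. The first gives $1$ to the left copies and $0$ to all others, and the second does the same for the right copies. Call an atom of $\mathcal B_T$ **sensitive** if its rate differs between them. Since $\delta^+=0$, this notion is the same for both programs. The atom $\tilde A$ is sensitive, because exactly the instances using $B$ are lost on the right. Whatever the state of the block, the projection of a sensitive atom is a child of $B$ in both ground graphs.

Now make false every atom of $\mathcal B_T\setminus\{\tilde A\}$ whose projection is a child of $B$ in both ground graphs. These projections are descendants of $A$ in both graphs. As local causes are not recursive, none of these atoms is a local cause of $\tilde A$ in either program. So both rates of $\tilde A$ are unchanged, and $\tilde A$ is now the only true sensitive atom of its block. By (3), its two rates coincide. Their constant terms give $\delta_A^0(M)=0$.

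Let $Y$ be a component of the active graph in arity $j$ that contains a cycle. In neither program does a determinate instance have both its effect and a cause in $Y$. Hence $\delta_A(N)=\delta^0_A(M)=0$ for $A\in Y$ and $M\setminus Y\subseteq N\subseteq M$. Lemma 1 iii) gives $Z(X\cap Y\mid M)=Z'(X\cap Y\mid M)$, so $Y$ contributes the factor $1$ to both sides of the claim.

Every other component is a single atom $A$ without a loop, for which $Z(\{A\}\mid M)=1-e^{-\lambda_A(M)}$. Lemma 1 ii) completes the proof. ∎

**Proof of Lemma 4.** Assume both assertions for all arities above $j$. For $|\mu|>j$, the number

$$\kappa_\mu(M):=\log\frac{K_\mu(M;n)}{K'_\mu(M;n)}$$

is then independent of $n$. Both programs give $M[n]$ the same probability. By Lemma 1, Lemma 3 and (1), this means

$$\log\frac{Z_{\le j}(M[n])}{Z'_{\le j}(M[n])}=\sum_{A\notin M,\ |A|\le j}n^A\,\delta_A(M;n)-\sum_{|\mu|>j}n^\mu\kappa_\mu(M). \tag{4}$$

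The right side is a polynomial, so the programs match in arity $j$ by Lemma 2. It remains to show that $\delta^+=0$ in arity $j$.

*Step 1: how the rates can differ.* Consider an instance of a non-determinate clause of $\mathbf P$ whose effect has arity $j$. Call it **misplaced** if one of its local causes has larger $\operatorname{rk}'$ than its effect. This property is preserved by lifting. By Assumption 1, all causes of a misplaced instance are positive.

Let $\mathcal B_T$ be in test position with $|T|=j$. To **turn** a misplaced instance with effect in $\mathcal B_T$, exchange its effect with its last local cause in the order of the block. Define $\lambda''^+_B$ like $\lambda^+_B$, but with all misplaced instances turned. Then $\lambda''^+_B$ depends only on the part of the state that precedes $B$. For every state $\tau$,

$$\sum_{B\in\tau}\lambda''^+_B=\sum_{B\in\tau}\lambda^+_B=\sum_{B\in\tau}\lambda'^+_B .$$

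The first equality holds because turning does not affect whether an instance is active. The second follows from (3). By Lemma 7,

$$\lambda'^+_B=\lambda''^+_B\quad\text{in test position.} \tag{5}$$

Since every atom can be lifted into test position, it suffices to show that no instance is misplaced.

*Step 2: no instance is misplaced.* Suppose one is. Lift it injectively to a blow-up and let $S$ be the image of its variables. Then $|S|>j$. Let $\mathcal I$ be the non-empty set of misplaced instances whose variables are mapped bijectively onto $S$.

By Lemma 1 ii), the left side of (4) is $O\bigl((\sum_an_a)^j\bigr)$. So the coefficient of $n^S$ on the right side vanishes. Say that a world **violates** an instance if the causes are true and the effect is false. For every world $M$ that contains all atoms of arity below $j$, equation (5) then gives

$$\kappa_S(M)=\sum_{\iota\in\mathcal I}w(\iota)\Bigl(\mathbf 1[M\text{ violates }\iota]-\mathbf 1[M\text{ violates the turned }\iota]\Bigr). \tag{6}$$

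Here (5) applies because only atoms $A\in\mathcal B_T$ with $T\subset S$ contribute, and the coefficient of $n^{S\setminus T}$ in $\delta_A$ is unaffected by setting $n_a=0$ on $T$.

Define the **score** of an instance as the sum of $\operatorname{rk}$ over its causes of arity $j$. The effect of an instance in $\mathcal I$ is not among its causes, since such a cause would be both local and recursive. Turning replaces a local cause by the effect, so it strictly increases the score.

Choose $\iota_0\in\mathcal I$ of minimal score. For $\tau\subseteq\mathcal B_S$, define a world $M_\tau$ as follows:

- Its atoms of arity $j$ are exactly the causes of $\iota_0$ of that arity.
- The block $\mathcal B_S$ has state $\tau$.
- All other atoms are true.

Ranks are positive, so no turned instance from $\mathcal I$ has all its causes true in $M_\tau$. By (6), $\kappa_S(M_\tau)\ge0$ for all $\tau$. For $\tau=\mathcal B_S$ the instance $\iota_0$ is violated, and the inequality is strict. Hence

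$$\sum_\tau K_S(M_\tau;0)>\sum_\tau K'_S(M_\tau;0).$$

Both sums equal one, also when $\mathcal B_S$ is empty. This contradiction completes the induction. ∎

**Proof of Theorem 1.** Assume i). Lemma 4 gives $\lambda^+=\lambda'^+$. It also makes (4) available for $j=-1$, where it reads $\sum_\mu n^\mu\kappa_\mu(M)=0$. Distinct blocks have distinct monomials, so all $\kappa_\mu$ vanish. This is ii).

Assume ii). Then $z_\mu/z'_\mu=\exp\sum_{A\in\mathcal B_\mu\setminus M}\delta_A^0(M)$, so the programs match in every arity. Let $M$ be a world compatible with a given block intervention. By Lemmas 1 and 3, the quotient of its two probabilities is the product of $K_\mu/K'_\mu$ over the blocks not intervened on. This product is $1$, which gives iii).

Finally, i) is the case of the empty intervention in iii). ∎

**Proof of Theorem 2.** By Theorem 1, it remains to show that $\delta^0_A(M)=0$ for every atom $A$ and world $M$. Lift $A$ into a block $\mathcal B_T$ in test position.

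For each atom of this block with an open predicate, lift an instance as in Definition 7, sending its extra variables injectively to fresh copies. Choose the truth values of the new atoms so that its causes are true, and give the fresh copies indeterminate multiplicities. This changes no constant term in $\mathcal B_T$.

Let $O\subseteq\mathcal B_T$ be the set of atoms with non-constant rate. It is the same for both programs. It contains all atoms with open predicates and none with closed predicates. It does not depend on the state, because a non-determinate clause of $\mathbf P$ with a local cause must have an open effect. Moreover, every local cause of $\mathbf P$ links $O$ with its complement.

Summing the constant terms in (3) gives $\sum_{B\in\tau\cap O}\delta_B^0=0$ for every state $\tau$. Fix the state outside $O$. Then the $\lambda_B^0$ with $B\in O$ are constant, and each $\lambda'^0_B$ depends only on the atoms preceding $B$. By Lemma 7, $\delta_B^0=0$ on $O$.

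Now cancel the factors belonging to $O$ in $K_T=K'_T$, and fix the state on $O$. On $\mathcal B_T\setminus O$, the program $\mathbf P$ yields a strictly positive product distribution, and $\mathbf P'$ yields a Bayesian network for the same distribution. Its conditional probabilities must equal the marginals, so $\delta^0_B=0$ outside $O$ as well. Thus all rates coincide, and by Lemma 1 so do all interventional distributions.

Finally, suppose that there are no negative causes. Then

$$\lambda_A(M)=\sum_{N\subseteq M}w(A\leftarrow N),$$

where $w(A\leftarrow N)$ is the total weight of the instances with effect $A$ and set of causes $N$. As in [4], inversion over subsets recovers these weights from the rates. In both programs, each ground rule $A\leftarrow N$ is therefore selected independently with the same probability $1-e^{-w(A\leftarrow N)}$. The two random ground programs have the same law, so they answer all counterfactual queries identically. ∎
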